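# Tight Bounds on the Number of Newton Systems in Deterministic Methods for Linear and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*We ask whether any search direction can improve the $O(\sqrt n\log\frac1\varepsilon)$ bound of interior-point methods. We consider all deterministic methods that access the constraints only by solving Newton systems, each with a positive definite scaling operator and a right-hand side of the method's choice. All other computation is free, and no neighborhood of the central path is imposed. Let $n$ be large and $\varepsilon\le10^{-3}$. For linear programs with $n$ variables and $2\le m\le n-2$ constraints, the worst-case number of systems needed from a central starting point is $\Theta(\min\{m,\,n-m,\,\sqrt n\log\frac1\varepsilon\})$. The corresponding formula holds for semidefinite programs of order $n$ whenever the minimum is at most $n$. If $\varepsilon\to0$, $\log\frac1\varepsilon=o(\sqrt n)$, and both feasible sets have dimension at least $\sqrt n\log\frac1\varepsilon$, then full Nesterov-Todd steps along Darvay's direction are within a factor $2+o(1)$ of the best such method for semidefinite programming.*

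**Keywords:** *Interior-point method, Semidefinite programming, Linear optimization, Search direction, Complexity lower bound.*

## 1. Introduction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in R^m$. These data define the semidefinite programming (SDP) problem

$$\min_{X\succeq0}\{Tr(CX): Tr(A_iX)=b_i,\ i=1,\dots,m\}\qquad(P)$$

and its dual

$$\max_{S\succeq0}\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C\Big\}.\qquad(D)$$

Linear optimization (LO) is the case in which all matrices are diagonal.

From a central point, interior-point methods reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\frac1\varepsilon)$ Newton steps [4]. Much research has gone into changing the search direction. Examples are the self-regular directions [13] and Darvay's transformation of the centering equation [3], which Wang and Bai [17] extended to SDP. Mansouri, Siyavash and Zangiabadi [9] used Darvay's direction in the infeasible method of [8]. They again arrived at the $O(n\log\frac n\varepsilon)$ bound of that method, and they proposed studying symmetrizations other than that of Nesterov and Todd (NT). The question behind such work is whether some choice of direction, scaling and step size needs fewer than order $\sqrt n\log\frac1\varepsilon$ steps.

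The lower bounds known to us restrict how the iterates move. Todd and Ye [16] proved a bound of order $n^{1/3}$ for a class of long-step methods. Nesterov and Todd [12] proved one of order $\sqrt n\log\frac1\varepsilon$ for primal-dual methods with short steps. Deza, Nematollahi and Terlaky [5] built central paths with nearly $\sqrt n$ sharp turns. Allamigeon et al. [1, 2] ruled out strong polynomiality for methods that stay in a neighborhood of a central path. A method that leaves the prescribed region escapes these bounds.

Here we restrict only the access to the data. A method must be deterministic, and it must learn about the constraints by solving Newton systems with positive definite scaling operators. Each right-hand side counts as one system. For large $n$ and $\varepsilon\le10^{-3}$ we prove the following.

1. For LO with $2\le m\le n-2$, the best method needs $\Theta(\min\{m,n-m,\sqrt n\log\frac1\varepsilon\})$ systems in the worst case.
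2. For SDP the same formula holds with $n(n+1)/2-m$ in place of $n-m$, whenever the minimum is at most $n$.
3. For SDP the number lies asymptotically between $\sqrt{n/8}\,\log\frac1\varepsilon$ and $\sqrt{n/2}\,\log\frac1\varepsilon$, provided that $\varepsilon\to0$, $\log\frac1\varepsilon=o(\sqrt n)$, and the last term of the minimum is the smallest. Darvay's direction gives the upper bound.

The lower bounds apply to feasible and infeasible methods alike. They do not cover randomized methods or methods that read the constraints in other ways, such as [6, 7, 14]. In particular, the bound of about $\sqrt m$ systems per digit of Lee and Sidford [7], which uses random estimates of leverage scores, has no deterministic counterpart in our model.

The proofs use a resisting oracle in the sense of Nemirovski and Yudin [11]. An adversary invents the constraints while it answers the systems. It also builds a primal-dual pair with a negative duality gap that the answers do not rule out. Such a pair shows that the method has not finished.

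We write $S^n$ for the symmetric $n\times n$ matrices, $X\bullet S=Tr(XS)$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. Diagonal matrices are identified with vectors, and $I$ with the all-one vector $e$. A linear operator $\mathcal M$ is *positive definite* if $Z\bullet\mathcal MZ>0$ for all $Z\neq0$; it need not be self-adjoint. Logarithms are natural, and all constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Preliminaries

The first lemma is the existence and uniqueness of the center for $\mu=1$. The continuity follows from the implicit function theorem.

**Lemma 2.1.** (Chapter 3 in [4]) Let $\mathcal L\subseteq S^n$ be a subspace and $X,S\succ0$. There is exactly one $W\succ0$ with $W\in X+\mathcal L^\perp$ and $W^{-1}\in S+\mathcal L$. It depends continuously on $(X,S)$.

**Lemma 2.2.** (Borsuk-Ulam theorem [10]) Every continuous odd map from the unit sphere of $R^{p+1}$ to $R^p$ has a zero.

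**Lemma 2.3.** Let $\mathcal K\subseteq S^n$ be a subspace containing $I$. Let $Z(v)$ be the orthogonal projection of $vv^T$ onto the space of traceless matrices in $\mathcal K$. If $2\le r\le\sqrt n$, then there is an $r$-dimensional subspace $\mathcal H\subseteq R^n$ in which every orthonormal pair $v,w$ satisfies

$$\|Z(v)\|^2+\sqrt n\,\|Z(v)w\|^2\le\frac{6r^2\dim\mathcal K}{n^2}.$$

**Proof.** Let $v,w$ be a uniformly random orthonormal pair in $R^n$. For traceless $Y\in S^n$ we have $\mathbb E(v^TYv)^2=2\|Y\|^2/(n(n+2))$. Summing over an orthonormal basis gives $\mathbb E\|Z(v)\|^2\le2\dim\mathcal K/n^2$. Given $v$, the vector $w$ is uniform on the sphere of $v^\perp$, so $\mathbb E\|Z(v)w\|^2\le\mathbb E\|Z(v)\|^2/(n-1)$.

For fixed $\mathcal H$, the orthogonal group of $\mathcal H$ acts transitively on its orthonormal pairs. Consider an invariant space of functions on these pairs, with a basis $f_1,\dots,f_j$ that is orthonormal for the uniform probability measure. Then $\sum f_i^2$ is invariant, hence identically $j$. By the Cauchy-Schwarz inequality, the maximum of $f^2$ is at most $j$ times its mean for every $f$ in the space.

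The entries of $Z(v)$ and of $Z(v)w$ lie in such spaces, of dimensions at most $r^2$ and $r^3$. For uniformly random $\mathcal H$, the expected maximum of the left-hand side is therefore at most $\big(r^2+r^3\sqrt n/(n-1)\big)\,2\dim\mathcal K/n^2$. This implies the claim. □

## 3. Newton Systems and the Methods Considered

Let $\mathbf E$ be $R^n$ for LO and $S^n$ for SDP. Put $d=\dim\mathbf E$ and $\bar m=\min\{m,d-m\}$. A problem with a known central point can be scaled so that this point is $X=S=I$. We may then take $C=I$ and $b_i=Tr(A_i)$. With $\mathcal L=\mathrm{span}\{A_1,\dots,A_m\}$, the equality constraints become

$$X\in I+\mathcal L^\perp,\qquad S\in I+\mathcal L.\tag{1}$$

An instance is thus an $m$-dimensional subspace $\mathcal L\subseteq\mathbf E$. Since $(X-I)\bullet(S-I)=0$, condition (1) gives

$$X\bullet S=Tr(X)+Tr(S)-n.\tag{2}$$

An *$\varepsilon$-solution* is a pair $X,S\succeq0$ with $X\bullet S\le\varepsilon n$ whose distances to the two affine spaces in (1) are at most $\varepsilon$. For orthonormal $A_i$, this is weaker than the stopping rule of [8, 9].

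**Definition 3.1.** A *Newton system* consists of a positive definite operator $\mathcal M$ on $\mathbf E$ and an element $R\in\mathbf E$. Its *answer* is the solution of

$$\Delta X\in\mathcal L^\perp,\qquad\Delta S\in\mathcal L,\qquad\Delta X+\mathcal M\Delta S=R.\tag{3}$$

A *method* knows $n$, $m$ and $\varepsilon$. It chooses each Newton system, and finally its output, as an arbitrary function of the earlier answers. We let $N_{LO}(n,m,\varepsilon)$ and $N_{SDP}(n,m,\varepsilon)$ be the least $q$ such that some method finds an $\varepsilon$-solution of every instance with at most $q$ systems.

The answer exists and is unique, because the compression of $\mathcal M$ to $\mathcal L$ is positive definite.

The NT scheme has $\mathcal MZ=WZW$, where $WSW=X$. Kernel functions, transformations of the centering equation and corrector terms change only $R$. Any other symmetrization is covered as long as its system is uniquely solvable for every $\mathcal L$. Indeed, the case $\mathcal L=\{0\}$ lets us bring it to the form (3). The case $\dim\mathcal L=1$ then forces $\mathcal M$ or $-\mathcal M$ to be positive definite, and the sign can be absorbed in $\Delta S$.

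An infeasible step prescribes $\Delta X\in X'+\mathcal L^\perp$ and $\Delta S\in S'+\mathcal L$ for known $X',S'$. After a shift, this is again (3). The feasibility steps of [8, 9] are of this kind. By (2), their assumption $X^*+S^*\preceq\zeta I$ holds here with $\zeta=n$.

We count right-hand sides because one factorization, used without limit, reveals $\mathcal L$.

## 4. Upper Bounds

The first bound below is the usual analysis of Darvay's direction [3, 17], with attention to the constant. The second is constraint generation. Neither is claimed as new.

**Lemma 4.1.** Let $\omega>0$ solve $n\omega^2+(1+\omega)^2/4=3/4$, so that $\omega=(1+o(1))/\sqrt{2n}$. Then $N_{LO}$ and $N_{SDP}$ are at most

$$\min\left\{\left\lceil\frac{\log(1/\varepsilon)}{2\log(1+\omega)}\right\rceil,\ \bar m\right\}.$$

**Proof.** Start from $X=S=I$ and $\mu=1$. Repeatedly divide $\mu$ by $(1+\omega)^2$ and take the full Darvay step, given by $\Delta X+W\Delta SW=2(\sqrt\mu\,W-X)$.

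Put $V=W^{-1/2}XW^{-1/2}/\sqrt\mu$ and $\delta=\|I-V\|$. The scaled directions are orthogonal and satisfy $D_X+D_S=2(I-V)$. The scaled new iterates are therefore $I+G$ and $I-G$, where $G=(D_X-D_S)/2$ and $\|G\|=\delta$.

Suppose that $\delta^2\le3/4$, as holds before the first step. Then the new iterates are strictly feasible, with gap at most $n\mu$. The numbers $z_i=1-\sqrt{1-\lambda_i(G)^2}$ satisfy $0\le z_i\le\frac23\lambda_i(G)^2$, so their sum is at most $1/2$. After the next update of $\mu$,

$$\delta^2=\sum_i\big((1+\omega)z_i-\omega\big)^2\le\frac{(1+\omega)^2}4+n\omega^2=\frac34 .$$

This proves the first bound.

For the second, keep a known subspace $\mathcal U\subseteq\mathcal L$, initially $\{0\}$. Compute an optimal pair $(X,S)$ of the instance $\mathcal U$, and submit the identity operator with $R=X-I$. If $\Delta S=0$, the pair is optimal for $\mathcal L$. Otherwise $\Delta S$ is a nonzero element of $\mathcal L\cap\mathcal U^\perp$, and we add it to $\mathcal U$. Hence $m$ systems suffice, and by symmetry so do $d-m$. □

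## 5. A Generic Adversary

The adversary keeps two orthogonal subspaces $\mathcal U$ and $\mathcal V$ and promises that $\mathcal U\subseteq\mathcal L\subseteq\mathcal V^\perp$. Figure 1 describes it. Since answers are unique, the method runs on the final instance exactly as it ran against the adversary.

---

**Input:** a method that uses $q$ Newton systems;
**begin**
&emsp;$\mathcal U:=\{0\}$; $\mathcal V:=\{0\}$;
&emsp;**for** each system $(\mathcal M,R)$ of the method **do**
&emsp;&emsp;enlarge $\mathcal U$ and $\mathcal V$, keeping them orthogonal;
&emsp;&emsp;answer with $\Delta X\in\mathcal V$ and $\Delta S\in\mathcal U$ such that $\Delta X+\mathcal M\Delta S=R$;
&emsp;for the output $(X,S)$, treat the system $(\mathrm{Id},X+S-2I)$ in the same way;
&emsp;choose $\mathcal L$ of dimension $m$ with $\mathcal U\subseteq\mathcal L\subseteq\mathcal V^\perp$;
**end**

---

**Figure 1.** The generic adversary

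A *certificate* for $(\mathcal U,\mathcal V)$ is a pair $\bar X,\bar S\succeq0$ with $\bar X\in I+\mathcal U^\perp$ and $\bar S\in I+\mathcal V^\perp$. Its *value* is

$$\gamma=n-Tr(\bar X)-Tr(\bar S).$$

By (2), a certificate with $\gamma>0$ is not feasible for any single instance. However, each of its two members satisfies all the equations revealed so far.

Let $X\in I+\mathcal V$ and $S\in I+\mathcal U$. Identity (2) holds for each of the pairs $(X,S)$, $(X,\bar S)$ and $(\bar X,S)$. Consequently

$$X\bullet S=\gamma+X\bullet\bar S+\bar X\bullet S.\tag{4}$$

**Lemma 5.1.** Suppose that the final subspaces in Figure 1 have a certificate of value $\gamma\ge0$. If the output is an $\varepsilon$-solution and $\varepsilon\le1/10$, then $\gamma\le5\varepsilon n$.

**Proof.** Let $E_1$ be the projection of $X-I$ onto $\mathcal L$, and $E_2$ that of $S-I$ onto $\mathcal L^\perp$. Put $E=E_2-E_1$, so that $\|E\|\le\sqrt2\,\varepsilon$. The last answer shows that $X+E\in I+\mathcal V$ and $S-E\in I+\mathcal U$.

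Let $\Gamma=(X+E)\bullet(S-E)$. By (2), $Tr(X)+Tr(S)=n+\Gamma$. Hence $\Gamma\le\varepsilon n+\sqrt2\,\varepsilon(n+\Gamma)$, which gives $\Gamma\le3\varepsilon n$. On the other hand, (4) and $Tr(\bar X)+Tr(\bar S)\le n$ give $\Gamma\ge\gamma-\sqrt2\,\varepsilon n$. □

## 6. The Adversary for Linear Optimization

In this section $n$ exceeds a suitable absolute constant, and

$$\theta=\frac{10^6}{\sqrt n},\qquad\tau=1-\theta .$$

The adversary makes each answer large in four new coordinates and then eliminates these coordinates. The certificate will be supported on the eliminated coordinates.

### 6.1. Answers with Large Entries

**Lemma 6.1.** Let $B,F\subseteq\{1,\dots,n\}$ with $|B|\ge n/2$ and $|F|\le n/50$. Let $M$ be positive definite on $R^B$, and let $r\in R^B$. Then there are distinct $i,i',j,j'\in B\setminus F$ and orthogonal $f,h\in R^B$ such that $r\in\mathrm{span}\{h,Mf\}$ and

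$$\|f\|,\|h\|\le2,\qquad f_i,\ -f_{i'},\ h_j,\ -h_{j'}\ \ge\ \tfrac18 .\tag{5}$$

**Proof.** We may assume that $r\ne0$. For $\kappa>0$ put $T=\kappa(M+\kappa I)^{-1}$. If $y=Tz$, then $y^T(z-y)=y^TMy/\kappa\ge0$. Hence $T$ and $I-T$ have operator norm at most 1, and $0\le T_{ll}\le1$.

By continuity we can choose $\kappa$ with $Tr(T)=|B|/2$. Then at least $|B|/3$ indices have $T_{ll}\ge1/4$, and at least $|B|/3$ have $T_{ll}\le3/4$. Put $c=T\,r$. Choose distinct indices outside $F$, with $i,i'$ of the first kind and $j,j'$ of the second, such that

$$|c_l|\le\|c\|/100,\qquad|T_{ll'}|\le1/100$$

for all chosen $l\ne l'$. This can be done one index at a time, since $c$ and each row or column of $T$ exclude at most $10^4$ indices.

Let $z=e_i-e_{i'}+e_j-e_{j'}$, where the $e_l$ are unit coordinate vectors. For $\lambda\ge0$ put

$$s=(c-\lambda Tz)/\kappa,\qquad x=r-Ms=\kappa s+\lambda z .$$

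The product $x^Ts=r^Ts-s^TMs$ is positive at $\lambda=0$ and tends to $-\infty$. Fix $\lambda>0$ at which it vanishes, and put $f=-\kappa s/\lambda$ and $h=x/\lambda$.

Then $f\perp h$ and $f+h=z$, so $\|f\|,\|h\|\le2$. Since $f=Tz-c/\lambda$, we have $\|c\|/\lambda\le4$. At each of the four indices, therefore, $|f_l-T_{ll}z_l|\le0.07$. This gives (5). □

### 6.2. Choice of the Indices

Later indices must carry little of the weight of earlier answers. We arrange this with an exponential potential, a standard device in online balancing [15].

**Lemma 6.2.** Consider steps $t=0,\dots,k-1$, where $k\le n$. At step $t$ we name a set $F_t$. Then a set $K_t$ of four indices outside $F_t$ and a nonnegative vector $a_t\in R^n$ with $\|a_t\|\le4$ are chosen arbitrarily. We can name sets with $|F_t|\le n/50$ so that

$$\sum_{t'>t}\tau^{t'-t}\sum_{l\in K_{t'}}a_t(l)\le\frac1{100}\qquad\text{for all }t.\tag{6}$$

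**Proof.** Put $\beta=200\log n$. After step $t$ set $\Phi_t=1$. At each later step $t'$ multiply it by

$$\exp\Big(\beta\tau^{t'-t}\Big(\sum_{l\in K_{t'}}a_t(l)-\frac{3200}{\sqrt n}\Big)\Big).$$

At the start of step $t'$, put $\pi_t=\Phi_t\exp(-3200\beta\tau^{t'-t}/\sqrt n)$ for $t<t'$. The set $F_{t'}$ consists of two groups of indices.

The first group contains every $l$ with $\beta\tau^{t'-t}a_t(l)>1/4$ for some $t<t'$. It has at most $256\beta^2/\theta\le n/100$ elements. The second contains every $l$ with

$$\sum_t\pi_t\tau^{t'-t}a_t(l)>\frac{400}{\sqrt n}\sum_t\pi_t\tau^{t'-t}.$$

It has at most $n/100$ elements, because $\sum_la_t(l)\le4\sqrt n$.

Since $\exp(z)\le1+2z$ on $[0,1]$, the sum of the updated $\Phi_t$ is at most

$$\sum_t\pi_t\Big(1+\frac{3200\beta\tau^{t'-t}}{\sqrt n}\Big)\le\sum_t\Phi_t .$$

The total thus grows only through the new term $\Phi_{t'}=1$, and every $\Phi_t$ stays at most $n$. Taking logarithms, the left-hand side of (6) is at most $3200/(\theta\sqrt n)+(\log n)/\beta=0.0082$. □

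### 6.3. A Main Iteration

Let $k\le n/8$. Iteration $t$, for $0\le t<k$, removes two pairs of indices $I_t$ and $J_t$. Write $I_{<t}$ and $J_{<t}$ for the unions of the earlier pairs. Let $B_t$ be the set of the remaining $n_t=n-4t$ indices. Before iteration $t$ the following conditions hold.

**(a)** We have $\mathcal U_t\perp\mathcal V_t$. Restriction of coordinates maps $\mathcal U_t$ bijectively onto $R^{I_{<t}}$, and $\mathcal V_t$ bijectively onto $R^{J_{<t}}$.

**(b)** There are $x^t\in e+\mathcal V_t$ and $s^t\in e+\mathcal U_t$, both equal to $\tau^t$ on $B_t$, with $x^t=0$ on $J_{<t}$ and $s^t=0$ on $I_{<t}$.

They hold for $t=0$ with $x^0=s^0=e$.

For $z\in R^{B_t}$, let $z^P$ be its extension that lies in $\mathcal U_t^\perp$ and vanishes on $J_{<t}$. Let $z^D$ be its extension that lies in $\mathcal V_t^\perp$ and vanishes on $I_{<t}$. By (a), these extensions exist and are unique, and

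$$(x^P)^Ts^D=x^Ts,\qquad\mathcal U_t^\perp=\mathcal V_t\oplus\{x^P:x\in R^{B_t}\}.\tag{7}$$

We first reduce the submitted system $(M,r)$ to $R^{B_t}$. For $s\in R^{B_t}$, positive definiteness gives a unique $\Delta s\in s^D+\mathcal U_t$ for which $\Delta x=r-M\Delta s$ lies in $\mathcal U_t^\perp$. By (7), $\Delta x\in x^P+\mathcal V_t$ for a unique $x$. The dependence is affine, say $x=r'-M's$, and $M'$ does not depend on $r$. Taking $r=0$ gives

$$s^TM's=-x^Ts=-\Delta x^T\Delta s=\Delta s^TM\Delta s,$$

so $M'$ is positive definite.

Apply Lemma 6.1 to $(M',r')$, with the set $F_t$ of Lemma 6.2. Put $I_t=\{i,i'\}$, $J_t=\{j,j'\}$ and $K_t=I_t\cup J_t$. Let $a_t(l)=|f_l|+|h_l|$ on $B_t$, and $a_t(l)=0$ elsewhere.

Next define $u,v\in R^{B_t}$. Both equal $\theta$ on $B_{t+1}$, while $u=1$ on $I_t$ and $v=1$ on $J_t$. The four remaining entries are determined by

$$u^Th=0,\qquad v^Tf=0,\qquad u_j+u_{j'}=v_i+v_{i'}=-\tfrac12\theta^2n_{t+1}.\tag{8}$$

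These equations are solvable by (5), and they imply $u^Tv=0$. Set

$$\mathcal U_{t+1}=\mathcal U_t+\mathrm{span}\{f^D,u^D\},\qquad\mathcal V_{t+1}=\mathcal V_t+\mathrm{span}\{h^P,v^P\}.$$

The new spaces are orthogonal by (7). The vectors $f^D,u^D$ vanish on $I_{<t}$, and their restrictions to $I_t$ are independent. The same holds for $h^P,v^P$ with $J$ in place of $I$. So (a) is preserved. Condition (b) is preserved by $x^{t+1}=x^t-\tau^tv^P$ and $s^{t+1}=s^t-\tau^tu^D$.

Finally, Lemma 6.1 gives $x+M's=r'$ with $s$ a multiple of $f$ and $x$ a multiple of $h$. The corresponding $\Delta s\in\mathcal U_{t+1}$ and $\Delta x\in\mathcal V_{t+1}$ form the answer.

### 6.4. The Certificate

**Lemma 6.3.** After $k\le n/8$ iterations, $\dim\mathcal U_k=\dim\mathcal V_k=2k$, and there is a certificate of value $(n-4k)\tau^{2k}$.

**Proof.** The dimensions follow from (a). Also by (a), there is a unique $\bar x\in e+\mathcal U_k^\perp$ supported on $I_{<k}$, and a unique $\bar s\in e+\mathcal V_k^\perp$ supported on $J_{<k}$. Identity (4) needs no sign conditions. Applied to $(x^k,s^k)$, it gives $\gamma=n_k\tau^{2k}$. It remains to show that $\bar x\ge0$; the proof for $\bar s$ is symmetric.

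Let $f,u,i,i'$ belong to iteration $t$. The vector $\bar x-x^t$ is orthogonal to $f^D$ and $u^D$, and it vanishes on $J_{<t}$. Hence

$$\sum_{l\in B_t}u_l(\bar x_l-\tau^t)=0,\qquad\sum_{l\in B_t}f_l(\bar x_l-\tau^t)=0.\tag{9}$$

Put $Y_t=\sum_{l\in B_t}\bar x_l$ and $w_t=Y_t-Y_{t+1}=\bar x_i+\bar x_{i'}$. By (8), the first equation in (9) reads

$$w_t+\theta Y_{t+1}=\tau^t\Big(2+\theta n_{t+1}-\tfrac12\theta^2n_{t+1}\Big)=\tfrac12\tau^t(n_t-\tau^2n_{t+1}).\tag{10}$$

The left-hand side is $Y_t-\tau Y_{t+1}$. Multiplying by $\tau^t$ and summing, with $Y_k=0$, we get $\tau^tY_t=\frac12(\tau^{2t}n_t-\tau^{2k}n_k)$. Thus $0\le Y_t\le\frac12\tau^tn_t$. Inserting these bounds for $Y_{t+1}$ in (10) gives

$$\tfrac14\theta n\tau^t\le\tau^t\big(2+\tfrac12\theta n_{t+1}\big)\le w_t\le2\theta n\tau^t.\tag{11}$$

We now use backward induction on $t$. Suppose that $\bar x\ge0$ on $I_{t'}$ for all $t'>t$, so that $\bar x_l\le w_{t'}$ there. The second equation in (9), together with (6) and (11), gives

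$$|f_i\bar x_i+f_{i'}\bar x_{i'}|\le2\sqrt n\,\tau^t+\frac{2\theta n\tau^t}{100}\le\frac{\theta n\tau^t}{32}\le\frac{w_t}8 .$$

By (5), the affine combination $(\bar x_if_i+\bar x_{i'}f_{i'})/w_t$ therefore lies between $f_{i'}$ and $f_i$. Its coefficients must be nonnegative. □

## 7. The Adversary for Semidefinite Programming

For SDP the adversary can rotate its directions continuously. This gives a much better constant, and it allows *rounds* of $p$ systems that are submitted together.

We allow any $X^0,S^0\succ0$ in place of the starting point $(I,I)$. A certificate then satisfies $\bar X\in X^0+\mathcal U^\perp$ and $\bar S\in S^0+\mathcal V^\perp$, and its value is

$$\gamma=(X^0-\bar X)\bullet(S^0-\bar S)-\bar X\bullet\bar S=X^0\bullet S^0-\bar X\bullet S^0-X^0\bullet\bar S.\tag{12}$$

For $H\succ0$ and $\alpha>0$, a *scaling* applies $X\mapsto\alpha HXH$ to $X^0,\bar X,\mathcal V$, and $S\mapsto\alpha H^{-1}SH^{-1}$ to $S^0,\bar S,\mathcal U$. It multiplies all primal-dual inner products by $\alpha^2$. Hence it maps certificates to certificates and Newton systems to Newton systems.

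Fix $g\in(0,1]$. We call a certificate *$\mu$-central* if

$$\bar X\bar S=\mu I,\qquad\gamma=gn\mu .$$

A scaling turns it into an $\alpha^2\mu$-central certificate.

### 7.1. Centering the Certificate

**Lemma 7.1.** Suppose that a certificate satisfies $\|\bar X-I\|,\|\bar S-I\|\le\delta\le1/20$ and $gn+11\delta\sqrt n\le\gamma\le2n$. Then the same subspaces have a 1-central certificate.

**Proof.** Put $F=X^0-\bar X$ and $G=S^0-\bar S$. Since $|\bar X\bullet\bar S-n|\le3\delta\sqrt n$, equation (12) gives

$$\gamma+n-3\delta\sqrt n\le F\bullet G\le4n .$$

Let $G'$ be the projection of $G$ onto $\mathcal U^\perp$. Take $\mathcal L'=\mathcal U$ if $\|G'\|\le2\sqrt n$, and $\mathcal L'=\mathcal U+\mathrm{span}\{G'\}$ otherwise. In both cases $\mathcal U\subseteq\mathcal L'\subseteq\mathcal V^\perp$. Consider the projection of $F$ onto $\mathcal L'$ and that of $G$ onto $\mathcal L'^\perp$. One of them is zero, and the other has norm at most $2\sqrt n$.

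For $0\le\lambda\le1$, let $W_\lambda$ be the center given by Lemma 2.1 for $\mathcal L'$ and the pair $(\bar X+\lambda F,\bar S+\lambda G)$. Each $(W_\lambda,W_\lambda^{-1})$ is a certificate, and its value $\gamma_\lambda$ is continuous in $\lambda$. By (12), $\gamma_1=-n$. It therefore suffices to prove that $\gamma_0\ge gn$.

Put $W=W_0$ and $\xi=\max\{\|W-I\|,\|W^{-1}-I\|\}$. Expanding $(W-\bar X)\bullet(W^{-1}-\bar S)=0$ gives

$$\frac{\xi^2}{1+\xi}\le\sum_i\frac{(\lambda_i(W)-1)^2}{\lambda_i(W)}=-(W-I)\bullet(W^{-1}-I)\le2\delta\xi+\delta^2 .$$

As $\delta\le1/20$, this forces $\xi\le3\delta$. So $W-\bar X\in\mathcal L'^\perp$ and $W^{-1}-\bar S\in\mathcal L'$ have norm at most $4\delta$. Consequently

$$\gamma_0=F\bullet G-(W-\bar X)\bullet G-F\bullet(W^{-1}-\bar S)-n\ge\gamma-11\delta\sqrt n\ge gn.\qquad\square$$

### 7.2. Effect of a Round

From now on

$$\Lambda=\sqrt{2(1+g)n},\qquad\tau_g=1-\frac\Lambda n .$$

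**Lemma 7.2.** There is an absolute constant $c_0>0$ with the following property. Let $p,k\ge1$ and $p^3k\le c_0g^2n$. Suppose that $\dim\mathcal U\le k-1$, that $\dim\mathcal V\le p(k-1)$, and that there is a $\mu$-central certificate. Then the adversary can answer any round of $p$ systems so that $\dim\mathcal U$ grows by at most 1, $\dim\mathcal V$ grows by at most $p$, and there is a $\tau_g^2\mu$-central certificate.

**Proof.** Put $\eta=\sqrt{p^3k/n}$, so that $n^{-1/2}\le\eta\le\sqrt{c_0}\,g$. In particular, $n$ is large when $c_0$ is small. Scale so that $\bar X=\bar S=I$, and let $(\mathcal M_i,R_i)$, $i=1,\dots,p$, be the scaled systems. The matrices $F=X^0-I$ and $G=S^0-I$ satisfy

$$F\perp\mathcal U,\qquad G\perp\mathcal V,\qquad F\bullet G=(1+g)n=\Lambda^2/2 .$$

*Two new directions.* Let $\mathcal K$ be spanned by $I,F,G,\mathcal U,\mathcal V$ and all $R_i$, $\mathcal M_iG$ and $\mathcal M_i\mathcal U$. Its dimension is at most $5pk$. Lemma 2.3 with $r=p+2$ gives a subspace $\mathcal H$ and a number $\rho=O(\eta/\sqrt n)$ such that

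$$\|Z(v)\|\le\rho,\qquad\|Z(v)w\|\le\rho\,n^{-1/4}\tag{13}$$

for all orthonormal $v,w\in\mathcal H$.

The projection of $vv^T$ onto $\mathcal K^\perp$ is $vv^T-I/n-Z(v)$, and its norm is $1+O(1/n)$. Let $Y(v)$ be this projection divided by its norm. Then $Y(v)\bullet Y(w)=O(1/n)$.

Fix a unit vector $x\in\mathcal H$. For unit $y\in\mathcal H\cap x^\perp$, put $v=(x+y)/\sqrt2$ and $w=(x-y)/\sqrt2$. Replacing $y$ by $-y$ exchanges $v$ and $w$. By Lemma 2.2 we can choose $y$ so that

$$(Y(v)+Y(w))\bullet\mathcal M_i(Y(v)-Y(w))=0,\qquad i=1,\dots,p .$$

Put $\beta=\tau_g-1/\Lambda$ and

$$D=\sigma\,(Y(v)-Y(w)),\qquad T=(\sigma-\beta)(Y(v)+Y(w)),$$

where $\sigma=\Lambda/2+O(n^{-1/2})$ is chosen so that $\|D\|^2=\Lambda^2/2$. Then

$$D,T\perp\mathcal K,\qquad T\bullet D=0,\qquad T\bullet\mathcal M_iD=0\quad(i=1,\dots,p).\tag{14}$$

*The answers.* Put $\mathcal U'=\mathcal U+\mathrm{span}\{G-D\}$, which is orthogonal to $\mathcal V$. Answer all $p$ systems as if $\mathcal L=\mathcal U'$, and let $\mathcal V'$ be spanned by $\mathcal V$ and the $\Delta X_i$. Define

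$$\bar X'=I+T-D,\qquad\bar S'=I+T+D .$$

The matrix $X^0-\bar X'=F-T+D$ is orthogonal to $\mathcal U$. By (14), its inner product with $G-D$ is $F\bullet G-\|D\|^2=0$. So $\bar X'\in X^0+\mathcal U'^\perp$.

The matrix $S^0-\bar S'=(G-D)-T$ is orthogonal to $\mathcal V$. Each $\Delta X_i=R_i-\mathcal M_i\Delta S_i$ is orthogonal to $G-D$. It lies in $\mathcal K+\mathrm{span}\{\mathcal M_iD\}$, so it is also orthogonal to $T$. Hence $\bar S'\in S^0+\mathcal V'^\perp$.

Since $X^0,S^0\in\mathcal K$, the value (12) of the new pair is still $gn$.

*Proximity.* We can write

$$\bar X'=\Big[I+\alpha'\Big(ww^T-\frac In\Big)-\beta'\Big(vv^T-\frac In\Big)\Big]-\alpha'Z(w)+\beta'Z(v),$$

with $\alpha'=\Lambda+O(1)$ and $\beta'=\beta+O(1/n)$. The bracket has eigenvalue $\Lambda+O(1)$ on $w$, eigenvalue $1/\Lambda+O(1/n)$ on $v$, and eigenvalue $\tau_g+O(1/n)$ on $\{v,w\}^\perp$.

Let $H$ have eigenvalues $\Lambda^{1/2}$ on $v$, $\Lambda^{-1/2}$ on $w$, and 1 on $\{v,w\}^\perp$. Multiplying the bracket by $H$ on both sides gives a matrix within $O(n^{-1/2})$ of $\tau_gI$. Also, $\|HZ(v)H\|\le\Lambda\rho=O(\eta)$. By (13) and $v^TZ(w)v=Z(w)\bullet Z(v)$,

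$$\|HZ(w)H\|\le\|Z(w)\|+2\sqrt\Lambda\,\|Z(w)v\|+\Lambda\,|v^TZ(w)v|=O(\rho).$$

Hence $\|H\bar X'H-\tau_gI\|=O(\eta)$. Exchanging $v$ and $w$ gives $\|H^{-1}\bar S'H^{-1}-\tau_gI\|=O(\eta)$.

Now scale with $H$ and $\alpha=1/\tau_g$. Both members of the pair are then within $\delta=O(\eta)$ of $I$. The value becomes $gn/\tau_g^2$, which lies between $gn+2g\sqrt n$ and $2n$. For small $c_0$ we have $\delta\le g/20$, so the pair is positive definite and Lemma 7.1 applies. Undoing the two scalings completes the proof. □

## 8. Iteration Bounds

We first combine the bounds for LO.

**Theorem 8.1.** Let $n$ exceed a suitable absolute constant, and let $2\le m\le n-2$ and $0<\varepsilon\le10^{-3}$. For the deterministic methods of Definition 3.1,

$$N_{LO}(n,m,\varepsilon)=\Theta\Big(\min\Big\{m,\ n-m,\ \sqrt n\log\frac1\varepsilon\Big\}\Big).$$

**Proof.** The upper bound is Lemma 4.1. With $\theta$ and $\tau$ as in Section 6, put

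$$k=\Big\lfloor\min\Big\{\frac{\bar m}2,\ \frac n8,\ \frac{\log(1/\varepsilon)}{8\theta}\Big\}\Big\rfloor\ge1 .$$

Against a method that uses $k-1$ systems, run the adversary of Section 6 for $k$ iterations. A suitable $\mathcal L$ exists, because $2k\le m\le n-2k$. By Lemma 6.3,

$$\gamma\ge\tfrac12n\tau^{2k}\ge\tfrac12n\exp(-4\theta k)\ge\tfrac12n\sqrt\varepsilon>5\varepsilon n .$$

By Lemma 5.1, the output is not an $\varepsilon$-solution. Hence $N_{LO}\ge k$. □

For SDP we state the lower bound in terms of rounds.

**Theorem 8.2.** Let $0<g\le1$, $p\ge1$ and $q\ge0$ satisfy

$$p^3(q+1)\le c_0g^2n,\qquad q+1\le m\le\frac{n(n+1)}2-p(q+1).$$

Consider a deterministic method for SDP that submits at most $q$ rounds of at most $p$ Newton systems each. If it finds an $\varepsilon$-solution of every instance, then

$$\varepsilon\ge\frac g{30}\left(1-\sqrt{\frac{2(1+g)}n}\,\right)^{2q+2}.$$

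**Proof.** We may assume that $\varepsilon\le1/10$. The number $a=1/(1+\sqrt{1+g})$ satisfies $1-2a=ga^2$ and $a^2>1/6$. So $\bar X=\bar S=aI$ is an $a^2$-central certificate for $\mathcal U=\mathcal V=\{0\}$.

Apply Lemma 7.2 to the $q$ rounds and to the extra system of Figure 1. The assumption on $m$ allows the final choice of $\mathcal L$. The final value is at least $gn\tau_g^{2q+2}/6$, and Lemma 5.1 gives the claim. □

**Theorem 8.3.** Let $n$ exceed a suitable absolute constant, let $0<\varepsilon\le10^{-3}$, and let $\bar m=\min\{m,\,n(n+1)/2-m\}\ge1$. For the deterministic methods of Definition 3.1, the following hold.

1) If $\min\{\bar m,\sqrt n\log\frac1\varepsilon\}\le n$, then

$$N_{SDP}(n,m,\varepsilon)=\Theta\Big(\min\Big\{\bar m,\ \sqrt n\log\frac1\varepsilon\Big\}\Big).$$

2) If $n\to\infty$, $\varepsilon\to0$, $\log\frac1\varepsilon=o(\sqrt n)$ and $\bar m\ge\sqrt n\log\frac1\varepsilon$, then

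$$(1-o(1))\sqrt{\frac n8}\,\log\frac1\varepsilon\ \le\ N_{SDP}(n,m,\varepsilon)\ \le\ (1+o(1))\sqrt{\frac n2}\,\log\frac1\varepsilon .$$

The upper bound in 2) is achieved by full NT steps along Darvay's direction.

**Proof.** The upper bounds are Lemma 4.1. By Theorem 8.2 with $p=1$, we have $N_{SDP}\ge k$ for every positive integer $k\le\min\{\bar m,c_0g^2n\}$ with $g\tau_g^{2k}>30\varepsilon$.

For 1), take $g=1$ and $k=\lfloor\min\{\bar m,\,c_0n,\,\frac1{10}\sqrt n\log\frac1\varepsilon\}\rfloor$. Then $\tau_1^{2k}\ge\exp(-5k/\sqrt n)\ge\sqrt\varepsilon>30\varepsilon$.

For 2), fix $g$. The largest $k$ with $g\tau_g^{2k}>30\varepsilon$ is $(1+o(1))\sqrt{n/(8(1+g))}\,\log\frac1\varepsilon$. It is eventually at most $\min\{\bar m,c_0g^2n\}$. Since $g$ can be arbitrarily small, the claim follows. □

## 9. Concluding Remarks

We have determined, up to constant factors, how many Newton systems a deterministic method needs for LO at every accuracy $\varepsilon\le10^{-3}$, and for SDP as long as that number is $O(n)$. In this range, no change of kernel function, centering equation, admissible symmetrization or step size improves the order of the bounds in Lemma 4.1. For SDP, under the assumptions of part 2) of Theorem 8.3, all such changes together can save asymptotically at most half of the steps taken with Darvay's direction.

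Several questions remain open.

- Our adversaries build the instance from the systems they receive, so the proofs do not apply to randomized methods.
- The instances have real entries, and we have not bounded their bit length.
- For SDP, the order is not determined when both $\bar m$ and $\sqrt n\log\frac1\varepsilon$ are much larger than $n$.
- We do not know whether some method attains the constant $1/\sqrt8$.
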